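# Optimal Bounds for Estimating Entropy with Rounded PMF Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be an unknown distribution on $[n]$ that we can sample, and whose log-probabilities we can look up after they have been rounded to within $\pm\tau$, where $0<\tau\le1$. With exact lookups, estimating the Shannon entropy to a fixed accuracy $\pm\Delta$ takes $\Theta(\log^2 n)$ queries, by results of Canonne and Rubinfeld and of Caferov, Kaya, O'Donnell, and Say. We show that rounding makes the cost polynomial as soon as $\Delta<\tau$.

A polynomial approximation problem defines thresholds $\tau=E_0>E_1>\cdots$. For fixed $\tau$ and $\Delta$, the query complexity is $\Theta(n^{1/3})$ when $E_1<\Delta<E_0$, and $\Theta(n^{1-1/k})$ when $E_k<\Delta<E_{k-1}$ and $k\ge2$. More generally, allowing an arbitrarily small constant relative slack in $\Delta$, we determine the complexity up to constant factors jointly in large $n$, $\tau$, and $\Delta<\tau$. We also determine it for the Rényi entropy of every fixed order $\alpha\in(0,\infty)\setminus\{1\}$, when $\tau$ and $\Delta$ are fixed and $\Delta$ is not one of the corresponding thresholds.

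## 1 Introduction

The cost of estimating a property of an unknown distribution depends heavily on how the distribution can be accessed. A basic example is the *Shannon entropy* $H(p)=\sum_x p[x]\ln\frac1{p[x]}$ of a distribution $p$ on $[n]=\{1,\dots,n\}$. Throughout, logarithms are natural, and an estimate "to within $\pm\Delta$" must be correct with probability at least $2/3$.

When only independent samples (SAMP queries) are available, constant accuracy costs $\Theta(n/\log n)$ samples [VV11]. For small $\Delta$ the cost is $\Theta\big(\frac{n}{\Delta\log n}+\frac{\log^2n}{\Delta^2}\big)$ [JVHW15, WY16]. The SAMP+PMF model [BDKR05] also lets the algorithm ask for $p[x]$ at any point $x$, and this brings an exponential saving. Canonne and Rubinfeld [CR14] gave an estimator using $O(\log^2n/\Delta^2)$ queries. Caferov, Kaya, O'Donnell, and Say [CKOS15] proved it optimal for $\Delta\ge n^{-.4999}$.

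Both papers motivate the model by published tables of $n$-gram frequencies. Large tables of this kind are often compressed by quantizing the logarithms of their entries (see, e.g., [TO07]). We ask how much of the saving survives quantization.

Let $0<\tau\le1$. A *$\tau$-approximate oracle* answers a PMF query at $x$ with $a[x]$, where $a$ is a fixed table satisfying
$$e^{-\tau}a[x]\le p[x]\le e^{\tau}a[x]\qquad\text{for all }x.$$
The main example is the *rounding oracle*. It returns the *grid point* $e^{2\tau\ell}$, $\ell\in\mathbb Z$, nearest to $p[x]$ on the logarithmic scale, and returns $0$ if $p[x]=0$. Samples always come from $p$ itself, and both kinds of query are counted. The lower bounds in our main theorems hold for the rounding oracle, and the upper bounds hold for every $\tau$-approximate oracle.

### 1.1 Results, and Comparison with Earlier Work

The estimator of [CR14] tolerates oracle errors smaller than the target accuracy, as do the algorithms of Onak and Sun [OS18] for related tasks. Indeed, averaging $\ln(1/a[x])$ over samples has bias at most $\tau$. For entropy with $\Delta<\tau$, we know of no earlier lower bound beyond the one for exact queries.

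Put $J=[e^{-\tau},e^\tau]$ and $r=\tanh(\tau/2)$, so that $r=\Theta(\tau)$ and $r<0.47$. For $k\ge0$ define
$$E_k=\min_{\deg P\le k}\ \max_{u\in J}\frac{|u\ln u-P(u)|}{u}.$$
These numbers decrease strictly from $E_0=\tau$ toward $0$. For $0<\Delta<\tau$, let $K=\min\{k:E_k\le\Delta\}$ and
$$Q=\frac{\ln^2n}{\Delta^2}+\frac{n^{1/3}}{\Delta^{4/3}}+\max_{2\le k\le K}t_k,\qquad t_k=\frac{r^{k-2}\,n^{1-1/k}}{k\Delta},\tag{1}$$
where an empty maximum is $0$.

**First main theorem.** *Fix $\gamma\in(0,1)$. For all $0<\Delta<\tau\le1$ and $n\ge n_0(\gamma)$, estimating $H(p)$ to within $\pm(1-\gamma)\Delta$ requires $\Omega(Q)$ queries, and $O(Q)$ queries suffice to estimate it to within $\pm(1+\gamma)\Delta$. The implied constants depend only on $\gamma$.*

For fixed $\tau$ and $\Delta$, this gives a staircase whose steps are located exactly:

| Accuracy | $\Delta>\tau$ | $E_1<\Delta<\tau$ | $E_2<\Delta<E_1$ | $E_3<\Delta<E_2$ | $\cdots$ |
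|---|---|---|---|---|---|
| Queries | $\Theta(\log^2n)$ | $\Theta(n^{1/3})$ | $\Theta(n^{1/2})$ | $\Theta(n^{2/3})$ | $\cdots$ |

The theorem also covers growing $K$. For fixed $\tau$ and $\Delta=n^{-\beta}$ with $0<\beta<1$, the oracle saves only a factor $\exp(\Theta(\sqrt{\log n}))$ over samples alone (Corollary 12).

*Remark 1.* Suppose $\log_2p[x]$ is rounded to the nearest integer. Then $\tau$ is half a bit and $E_1\approx0.043$ bits. An accuracy of $0.51$ bits costs $\Theta(\log^2n)$ queries. Accuracies of $0.49$ and $0.05$ bits both cost $\Theta(n^{1/3})$, and $0.04$ bits costs $\Omega(\sqrt n)$.

The closest earlier results concern other estimation tasks. Eden et al. [EIN⁺21] estimate support size to within $\pm\epsilon n$, given constant-factor predictions of the probabilities of sampled points. They obtain upper and lower bounds with exponent $1-\Theta(1/\log(1/\epsilon))$. Eden, Houen, Narayanan, Rosenbaum, and Tětek [EHN⁺23] found a staircase of exponents $1-1/k$ for estimating a sum when the sampling distribution is pointwise close to a known one. The rate $n^{1/3}/\epsilon^{4/3}$ is the one Beretta and Tětek [BT22], sharpening [MPX07], proved for estimating a sum from weighted and uniform samples. Our first step rests on the same balance between collisions and uniform probes.

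Our main tools, polynomial approximation and moment matching, come from the samples-only literature [RRSS09, JVHW15, WY16]. To make (1) tight in all three parameters, we let the degree of approximation vary with the reported probability, and we give each step its own hard scale of probabilities.

Our second main theorem concerns the *Rényi entropy* $H_\alpha(p)=\frac1{1-\alpha}\ln\sum_xp[x]^\alpha$. For $\alpha>1$ and fixed accuracy, the complexity with exact PMF queries is $\Theta(n^{1-1/\alpha})$ [CKOS15].¹ With samples alone, noninteger orders have exponent $\max(1,1/\alpha)$ [AOST15]; see [Wan26] for recent work on that model.

Under rounding, two sequences of thresholds matter. For a polynomial $P$ that is positive on $J$, let
$$\operatorname{err}(P)=\frac1{|1-\alpha|}\max_{u\in J}\Big|\ln\frac{P(u)}{u^\alpha}\Big|.$$
For $k\ge0$, let $D_k$ be the infimum of $\operatorname{err}(P)$ over $\deg P\le k$. For $j\ge1$, let $S_j$ be the infimum over $\deg P\le j$ with $P(0)=0$. Both sequences tend to $0$ by the Weierstrass theorem. Set $\delta_0=0$ and, for $i\ge1$,
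$$\delta_i=\max\Big(1,\frac1\alpha\Big)-\frac1i,\qquad \sigma_i=\frac{\delta_i}{1+1/\alpha-1/i}.$$

**Second main theorem.** *Fix $\alpha\in(0,\infty)\setminus\{1\}$, $\tau\in(0,1]$, and a number $\Delta>0$ different from every $D_i$ and $S_i$. Let $k$ be least with $D_k<\Delta$, and $j$ least with $S_j<\Delta$. Then the query complexity of estimating $H_\alpha(p)$ to within $\pm\Delta$ is*
$$\Theta\big(n^{1-1/\alpha}+n^{\delta_k}+n^{\sigma_j}\big).$$

For example, let $1<\alpha<2$, let $\tau$ be small, and take $\Delta=\tau/2$. Then $D_0>S_1=\tau$, while $D_1,S_2=O(\tau^2)$ by Taylor's theorem. The complexity is therefore $\Theta(n^{\alpha/(\alpha+2)})$. At $\alpha=3/2$, rounding raises it from $n^{1/3}$ to $n^{3/7}$.

Finally, giving the algorithm the whole rounded table for free removes exactly the middle term of (1). The other two terms remain lower bounds when $\tau$-approximate CDF queries are allowed (Corollary 13).

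¹ For $\alpha<1$, the bound $O(n^\epsilon)$ stated in [CKOS15, Lemma 11] cannot serve as a baseline. Put mass $1-n^{\alpha-1}$ on one point, and spread the rest evenly over either one or $\lceil Cn^\alpha\rceil$ other random points. The entropies differ by more than $2\Delta$ for large $C$, but even with exact queries it takes $\Omega(n^{1-\alpha})$ queries to find any of the random points.

## 2 Lower Bound for Shannon Entropy

We need the size of the thresholds, and a standard consequence of the Hahn–Banach and Riesz theorems.

**Lemma 2.** *With absolute implied constants, $E_k=\Theta\big(r^{k+1}/(k+1)^2\big)$. The sequence is strictly decreasing, $E_0=\tau$, and $E_1=\frac12(y-1-\ln y)$ for $y=2\tau/(e^{2\tau}-1)$.*

*Proof.* See Appendix A. □

**Fact 3.** *Suppose a continuous function $g$ on a compact interval has uniform distance $d>0$ from a finite-dimensional space $\mathcal F$ of continuous functions. Then some signed measure $\xi=\xi_+-\xi_-$ of total variation $1$ annihilates $\mathcal F$ and has $\int g\,d\xi=d$.*

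**Theorem 4.** *For $0<\Delta<\tau\le1$ and $n\ge n_0(\gamma)$, estimating $H(p)$ to within $\pm(1-\gamma)\Delta$ with the rounding oracle requires $\Omega(Q)$ queries.*

In this section implied constants depend only on $\gamma$, and $c>0$ is a sufficiently small such constant. The notation $o(\cdot)$ refers to $n\to\infty$, uniformly in $\tau$ and $\Delta$.

One construction handles all three terms of $Q$. A *block* of $m\le n-2$ points receives i.i.d. masses $V_1,\dots,V_m$, whose law depends on a hidden bit $b$. Let $W=\sum_xV_x$. Choose a number $\mu\le1-\gamma/4$ and a grid point $g\in[\gamma/32,\gamma/4]$, both independent of $b$. Set
$$p[x]=V_x\ \ (x\le m),\qquad p[m+1]=g+\mu-W,\qquad p[m+2]=1-\mu-g,$$
and give all other points mass $0$.

**Lemma 5.** *Let $s\to\infty$, and suppose the following hold.*

*(a) For both values of $b$, $\mathbf E(W-\mu)^2$ is $o(\Delta^2)$ and at most $10^{-6}\gamma/s$.*

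*(b) For both values of $b$, $\sum_xV_x\ln(1/V_x)$ has variance $o(\Delta^2)$. Its two means differ by at least $(2-\gamma)\Delta$.*

*(c) Consider any procedure that sees independent counts $Z_x\sim\mathrm{Poi}(sV_x)$, $x\le m$, and then adaptively reads the rounded values of at most $s$ of the $V_x$. Its views under $b=0$ and $b=1$ have total variation distance at most $1/10$.*

*Then, for large $n$, accuracy $\pm(1-\gamma)\Delta$ requires more than $s/2$ queries.*

*Proof.* By (a), (b), Chebyshev's inequality, and $\Delta<\tau$, the following hold with probability $1-o(1)$: the vector $p$ is a distribution, $p[m+1]$ rounds to $g$, and $|H(p)-h_b|\le\gamma\Delta/4$. Here $h_0,h_1$ are fixed numbers at least $(2-\gamma)\Delta$ apart. An estimator of the stated accuracy thus recovers $b$ with probability at least $2/3-o(1)$.

Suppose it makes at most $s/2$ queries. Generate its samples by drawing independent counts $\mathrm{Poi}(sp[x])$ and ordering the resulting multiset at random. There are enough samples with probability $1-o(1)$.

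Now replace the count at $m+1$ by an independent $\mathrm{Poi}(sg)$ variable. We have $\mathrm{KL}(\mathrm{Poi}(v)\,\|\,\mathrm{Poi}(w))\le(v-w)^2/w$. By (a) and Pinsker's inequality, the replacement changes the success probability by less than $0.01$. We obtain a procedure as in (c) that recovers $b$ with probability at least $0.65$, a contradiction. □

By Pinsker's inequality, (c) holds whenever the KL divergence between the views is a small enough constant.

**Proposition 6.** *$\Omega(\ln^2n/\Delta^2)$ queries are necessary.*

*Proof.* Let $a$ be the least grid point that is at least $1/n$. Put $m=\lfloor1/(2a)\rfloor$, $\mu=ma$, $\epsilon=4\Delta/\ln n$, and $s=c/\epsilon^2$. Let every $V_x$ equal $a(1+(-1)^b\epsilon)$, which rounds to $a$.

Then $(W-\mu)^2\le\epsilon^2$, which gives (a). The two values in (b) differ by $2\epsilon\mu(\ln n-O(1))\ge2\Delta$. The counts have divergence $O(s\epsilon^2)=O(c)$, and the rounded values reveal nothing, which gives (c). □

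The next instance hides a sparse support whose size is hard to estimate.

**Proposition 7.** *$\Omega(n^{1/3}/\Delta^{4/3})$ queries are necessary.*

*Proof.* We may assume $n\Delta^2\ge\ln^6n$, since otherwise Proposition 6 is stronger. Take a grid point $a=\Theta((\Delta/n)^{2/3})$, and put
$$m=n-2,\qquad \mu=1-\frac\gamma2,\qquad \rho=\frac{\mu}{ma}=\Theta\big((n\Delta^2)^{-1/3}\big),\qquad s=\frac{c\,n^{1/3}}{\Delta^{4/3}}.$$
Then $\rho=O(1/\ln^2n)$, $a=\Theta(\Delta^2\rho^2)$, and $\lambda:=sa=\Theta(c\rho)$. Let $u_0=e^{-\Delta}$ and $u_1=e^\Delta$. Set $V_x=au_b$ with probability $\rho/u_b$, and $V_x=0$ otherwise. Every nonzero mass rounds to $a$.

We have $\mathbf EW=\mu$ and $\mathbf{Var}\,W=O(a)$, which gives (a). The sum in (b) has variance $O(a\ln^2n)=o(\Delta^2)$ and mean $\mu\ln(1/(au_b))$. The two means differ by $(2-\gamma)\Delta$.

For (c), let $\pi_b$ be the law of one count. For $z\ge1$,
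$$\pi_b(z)=\frac{\rho}{u_b}e^{-\lambda u_b}\frac{(\lambda u_b)^z}{z!},\qquad \frac{\pi_0(z)}{\pi_1(z)}=e^{\lambda(u_1-u_0)-2\Delta(z-1)}=1+O\big(\Delta(\lambda+z-1)\big).$$
Hence $\sum_{z\ge1}(\pi_0(z)-\pi_1(z))^2/\pi_1(z)=O(\rho\lambda^2\Delta^2)$. The term $z=0$ obeys the same bound, by Cauchy–Schwarz and $\pi_1(0)\ge1/2$. Since $\mathrm{KL}\le\chi^2$, all the counts together have divergence $O(n\rho\lambda^2\Delta^2)=O(c^2)$.

Given the counts, the masses remain independent. A point with a positive count has rounded value $a$. A point with count $0$ has nonzero mass with probability $\rho e^{-\lambda u_b}/(u_b\pi_b(0))$. These two probabilities are $\Theta(\rho)$ and have ratio $1+O(\Delta)$. So each read adds $O(\rho\Delta^2)$ to the divergence, and by the chain rule all the reads add $O(s\rho\Delta^2)=O(c)$. □

The last instance has a known support. Its block carries total mass only about $\Delta/E_{k-1}$, which is just enough to create the required entropy gap.

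**Proposition 8.** *If $K\ge2$, then $\Omega(\max_{2\le k\le K}t_k)$ queries are necessary.*

*Proof.* Let $k$ attain the maximum. We may assume $t_k\ge\ln^2n/\Delta^2$, which implies $\Delta\ge1/n$. We claim that
$$r^{k-1}\ge n^{-1/3},\qquad k=O(\ln n),\qquad kn^{-1/k}/r^2=O(1).\tag{2}$$
If $k\ge3$, then $t_k\ge t_{k-1}$ gives $n^{-1/k}\le r^{k-1}$, and (2) follows from $r<1/2$. If $k=2$, our assumption gives $n^{-1/2}\le\Delta<E_1=O(r^2)$, and (2) follows again.

Write $E=E_{k-1}$, so $E>\Delta$. Apply Fact 3 on $J$ to $\ln u$ and the span of $u^{-1},1,\dots,u^{k-2}$. Both $\xi_+$ and $\xi_-$ have mass $1/2$, and the measures $u^{-1}\xi_\pm$ have equal mass. Normalize the latter to probability measures $\nu_0,\nu_1$. Their moments agree through order $k-1$. If $\bar u$ is their common mean, then $\int u\ln u\,d(\nu_0-\nu_1)=2\bar uE$.

An affine contraction toward $1$ preserves the equality of moments. After a slight contraction, we may therefore assume that both measures are supported in the interior of $J$, and that
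$$\int u\ln u\,d(\nu_0-\nu_1)\ge2(1-\gamma/6)\,\bar uE.\tag{3}$$

Let $\mu_*=(1-\gamma/3)\Delta/E$, and let $a$ be the least grid point that is at least $6\mu_*/n$. Put $m=\lceil\mu_*/(a\bar u)\rceil$ and $\mu=ma\bar u$. For large $n$ we have $m\le n-2$ and $\mu_*\le\mu\le1-\gamma/4$. Let $V_x=aU_x$ with $U_x\sim\nu_b$, so that every $V_x$ rounds to $a$. Take $s=ct_k$. By Lemma 2 and (2),
$$a=\Theta\Big(\frac{k^2\Delta}{nr^k}\Big),\qquad \lambda:=sa=\Theta\Big(\frac{ckn^{-1/k}}{r^2}\Big)=O(c).$$

Each $V_x$ lies in an interval of length $O(ar)$, on which $v\ln(1/v)$ has derivative $O(\ln n)$. By (2), the variances in (a) and (b) are both
$$O(na^2r^2\ln^2n)=O\big(\Delta^2n^{-1/3}\ln^6n\big)=o(\Delta^2).$$
Also $\mathbf EW=\mu$ and $s\,\mathbf{Var}\,W=O(\lambda nar^2)=O(c)$. By (3), the means in (b) differ by at least $2(1-\gamma/6)\mu E\ge(2-\gamma)\Delta$.

For (c), only the counts matter. Let $\pi_b$ be the law of one count, let $w=e^{-\tau}$, and let $\pi=\mathrm{Poi}(\lambda w)$. Since $U_x\ge w$ and $\lambda\le1$, we have $\pi_1(z)=\Omega(\pi(z))$ for all $z$. Writing $\nu=\nu_0-\nu_1$ and summing the Poisson series gives
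$$\sum_z\frac{(\pi_0(z)-\pi_1(z))^2}{\pi(z)}=\iint e^{\lambda(u-w)(v-w)/w}\,d\nu(u)\,d\nu(v)=\sum_{i\ge k}\frac{(\lambda/w)^i}{i!}\Big(\int(u-w)^i\,d\nu\Big)^2.$$
The terms with $i<k$ vanish by moment matching. Because $J$ has length $O(r)$, the sum is at most $\big(O(\lambda r^2/k)\big)^k=(O(c))^k/n$. The $m$ counts thus have divergence $(O(c))^k$, which proves (c). □

Propositions 6–8 together prove Theorem 4.

## 3 Upper Bound for Shannon Entropy

**Theorem 9.** *For $0<\Delta<\tau\le1$, $n\ge3$, and any $\tau$-approximate oracle, $O(Q)$ queries suffice to estimate $H(p)$ to within $\pm(1+\gamma)\Delta$.*

From now on, sums over $x$ range over the support of $p$, and $u_x=p[x]/a[x]\in J$. We use two lemmas. The first will also serve for Rényi entropy.

**Lemma 10.** *Let $F_x$ be a polynomial determined by $a[x]$, and let $s$ be a positive integer. There is an unbiased estimator of $\sum_xF_x(u_x)$ that uses $\mathrm{Poi}(s)$ samples, one PMF query per sample, and $s$ further PMF queries. Its variance is at most*
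$$\frac ns\sum_xF_x(0)^2+\sum_x\sum_{i\ge1}\frac{F_x^{(i)}(u_x)^2\,u_x^i}{i!\,(s\,a[x])^i}.\tag{4}$$

*Proof.* Estimate $\sum_xF_x(0)$ by querying $s$ independent uniform points, taking $F_x=0$ when $a[x]=0$. This contributes the first term of (4).

The sample counts $Z_x$ are independent, with $Z_x\sim\mathrm{Poi}(\lambda u_x)$ for $\lambda=s\,a[x]$. If $F_x(u)=\sum_\ell c_\ell u^\ell$, add $\sum_{\ell\ge1}c_\ell(Z_x)_\ell/\lambda^\ell$ to the estimate, where $(Z)_\ell$ is the falling factorial. This quantity vanishes at unsampled points and has mean $F_x(u_x)-F_x(0)$. The identity
$$(Z)_\ell(Z)_{\ell'}=\sum_i\binom\ell i\binom{\ell'}i\,i!\,(Z)_{\ell+\ell'-i}$$
shows that $\sum_{\ell\ge0}c_\ell(Z_x)_\ell/\lambda^\ell$ has second moment $\sum_{i\ge0}F_x^{(i)}(u_x)^2u_x^i/(i!\lambda^i)$. Subtracting the squared mean removes the term $i=0$. □

Aborting if more than $2s$ samples are requested gives a worst-case bound of $5s$ queries, and adds only $e^{-\Omega(s)}$ to the failure probability.

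**Lemma 11.** *Let $P_k$ attain the minimum defining $E_k$. There is also a polynomial $P_*$ with $P_*(0)=0$ and $|u\ln u-P_*(u)|\le\Delta u$ on $J$. Its degree $d$ is $O(K)$, and is at most $2$ if $K=1$. For an absolute constant $B$, each $P\in\{P_*,P_0,P_1,\dots\}$ satisfies*
$$|P(0)|\le B,\qquad P^{(i)}(u)^2u^i/i!\le B^i\,i!\quad(u\in J,\ i\ge1).$$

*Proof.* See Appendix A. □

*Proof (of Theorem 9).* Let $s=\lceil AQ\rceil$ for a large constant $A=A(\gamma)$. Implied constants below do not depend on $A$. Put $\theta=\Delta^2Q/n$, and call $x$ *heavy* if $a[x]>\theta$ and *light* otherwise.

Assign $P_*$ to every heavy point. To a light point $x$, assign $P_k$, where $k$ is the least index such that $k=K$ or $a[x]E_k\le\gamma\Delta/(6n)$. If $x$ is assigned $P$, set
$$F_x(u)=a[x]\big(u\ln(1/a[x])-P(u)\big),$$
and apply Lemma 10.

*Bias.* The difference between $F_x(u_x)$ and $p[x]\ln(1/p[x])$ is at most $\max\{\Delta p[x],\,e\gamma\Delta/(6n)\}$. The total bias is therefore at most $(1+\gamma/2)\Delta$. By Chebyshev's inequality, it remains to show that (4) is $O(\Delta^2/A)$.

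*Constant and linear terms.* Only light points have $F_x(0)\ne0$, and $\sum_xa[x]\le e$. So the first term of (4) is $O(n\theta/s)=O(\Delta^2/A)$. The terms with $i=1$ total
$$O\Big(\frac1s\sum_xp[x]\big(1+\ln^2p[x]\big)\Big)=O(\ln^2n/s)=O(\Delta^2/A),$$
as one sees by splitting the sum at $p[x]=n^{-2}$. Each term with $i\ge2$ is at most $a[x]^2B^ii!/(s\,a[x])^i$, a nonincreasing function of $a[x]$.

*Light points.* A light point contributes to an order $i\ge2$ only if $i\le K$ and $a[x]>a_i$, where
$$a_i=\frac{\gamma\Delta}{6nE_{i-1}}=\Theta\Big(\frac{i^2\Delta}{nr^i}\Big).$$
Since $s\ge At_i$, we have $sa_i=\Omega(Ai\,n^{-1/i}/r^2)$. The total contribution to order $i$ is thus at most
$$n\,a_i^2\,\frac{B^ii^i}{(sa_i)^i}\le n^2a_i^2r^{2i}\big(O(1/A)\big)^i=\Delta^2i^4\big(O(1/A)\big)^i.$$
For large $A$ these contributions sum to $O(\Delta^2/A)$.

*Heavy points.* Put $\lambda=s\theta\ge A\Delta^2Q^2/n$. The heavy terms with $i\ge2$ total at most
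$$\frac es\sum_{i=2}^d\frac{B^i\,i!}{\lambda^{i-1}}.\tag{5}$$
If $K=1$, then $d\le2$, and (5) is $O(n/(A^2\Delta^2Q^3))=O(\Delta^2/A^2)$ because $Q^3\ge n/\Delta^4$.

If $K\ge2$, we claim that $\Delta^2Q^2/n=\Omega(K)$. For $K=2$ this follows from $Q\ge t_2$. For $K\ge3$, the bounds $Q\ge t_3$ and $Q\ge\Delta^{-2}$, together with $\Delta<E_{K-1}=O(r^K)$, give
$$\frac{\Delta^2Q^2}n\ge\Big(\frac{r^2n^{1/3}}9\Big)^{3/4}\Big(\frac1{n\Delta^2}\Big)^{1/4}=\Omega\big(r^{(3-K)/2}\big)=\Omega(K).$$
Hence $\lambda\ge2Bd$ for large $A$. Since $i!\le d^{i-1}$, the expression (5) is $O(1/s)=O(\Delta^2/A)$. □

Theorems 4 and 9 form the first main theorem.

**Corollary 12.** *Fix $\tau\in(0,1]$. For fixed $\Delta$, the query complexity of estimating $H(p)$ to within $\pm\Delta$ is $\Theta(\log^2n)$ if $\Delta>\tau$, is $\Theta(n^{1/3})$ if $E_1<\Delta<\tau$, and is $\Theta(n^{1-1/k})$ if $E_k<\Delta<E_{k-1}$ with $k\ge2$. For $\Delta=n^{-\beta}$ with fixed $\beta\in(0,1)$, it is*
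$$\Theta\Big(\frac n{\Delta\sqrt{\ln n}}\,\exp\big(-2\sqrt{\ln n\cdot\ln\coth(\tau/2)}\,\big)\Big).$$

*Proof.* For $\Delta>\tau$, average $\ln(1/a[x])$ over $O(\log^2n)$ samples. The $\Omega(\log^2n)$ bound of [CKOS15, Theorem 2] applies because exact answers can be rounded. In the other cases, apply Theorems 4 and 9 with $\Delta/(1-\gamma)$ and $\Delta/(1+\gamma)$ respectively, for small $\gamma$.

For the last formula, put $\ell=\ln(1/r)$ and $k_*=\sqrt{(\ln n)/\ell}$. Then
$$r^kn^{-1/k}=\exp\big(-2\ell k_*-\ell(k-k_*)^2/k\big).$$
So $t_k$ is maximized, up to a constant factor, at $k=\lceil k_*\rceil$. This index is below $K=\Theta(\log n)$, and its term dominates (1). □

A *$\tau$-approximate CDF oracle* returns $\sum_{y\le x}p[y]$ to within a factor $e^{\pm\tau}$. Let $Q'$ be (1) without its middle term.

**Corollary 13.** *If the whole table $a$ is given for free, the first main theorem holds with $Q'$ in place of $Q$. The lower bound $\Omega(Q')$ also holds for algorithms that additionally make CDF queries and must succeed with every $\tau$-approximate CDF oracle.*

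*Proof.* In Propositions 6 and 8 the rounded table is fixed in advance, except with probability $o(1)$. It can therefore be handed to the estimator in Lemma 5. Its partial sums are valid answers to CDF queries. For the upper bound, treat every point as light and compute $\sum_xF_x(0)$ exactly. The remaining variance bounds use only $s\ge AQ'$. □

## 4 Bounds for Rényi Entropy

In this section $\alpha,\tau,\Delta,j,k$ are as in the second main theorem, and implied constants may depend on them. Write
$$M=\sum_xp[x]^\alpha,\qquad M_0=\min(1,n^{1-\alpha}),\qquad R=e^{|1-\alpha|\Delta}.$$
Then $M\ge M_0$, and the task is to estimate $M$ to within a factor $R$. The exponents are defined so that, for $i\ge1$,
$$M_0^{-1/\alpha}L^{1/\alpha-1/i}=\begin{cases}n^{\delta_i}&\text{if }L=n,\\ n^{\sigma_i}&\text{if }L=n^{1-\sigma_i}.\end{cases}\tag{6}$$
Informally, the left side is the number of samples needed to see an $i$-fold collision among $L$ equal masses that together contribute $M_0$ to $M$. In the second case it equals $n/L$, the cost of finding one of these points by probing. Note that $0\le\sigma_i<1$.

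We begin with the lower bound.

**Theorem 14.** *With the rounding oracle, estimating $H_\alpha(p)$ to within $\pm\Delta$ requires $\Omega(n^{1-1/\alpha}+n^{\delta_k}+n^{\sigma_j})$ queries.*

*Proof.* For $\alpha>1$, the bound $\Omega(n^{1-1/\alpha})$ holds even with exact queries [CKOS15, Theorem 6]. It dominates $n^{\delta_i}$ and $n^{\sigma_i}$ when $1\le i\le\alpha$. It remains to prove $\Omega(n^{\delta_k})$ when $k>\alpha$ (the *dense case*) and $\Omega(n^{\sigma_j})$ when $j>\alpha$ (the *sparse case*).

*The measures.* In the dense case let $i=k$ and $I=\{0,\dots,k-1\}$. In the sparse case let $i=j$ and $I=\{1,\dots,j-1\}$. Let $d\le1$ be the uniform distance on $J$ from the constant $1$ to the span of $\{u^{\ell-\alpha}:\ell\in I\}$.

We claim that $1+d>R^2(1-d)$. This is clear if $d=1$. Otherwise some $P$ in the span of $\{u^\ell:\ell\in I\}$ has $P(u)/u^\alpha\in[1-d,1+d]$. Dividing it by $\sqrt{1-d^2}$ gives a polynomial with $\operatorname{err}\le\frac1{2|1-\alpha|}\ln\frac{1+d}{1-d}$. This error exceeds $\Delta$, by the minimality of $k$ or $j$ and because $\Delta$ is not a threshold. The claim follows.

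The strict inequality persists on a slightly smaller closed interval $J'$ in the interior of $J$. Indeed, best approximants on such intervals have bounded coefficients, so the distance converges to $d$ as $J'$ increases to $J$. Apply Fact 3 on $J'$, and let $\nu_1=u^{-\alpha}\xi_+$ and $\nu_0=u^{-\alpha}\xi_-$. Then
$$\int u^\ell d\nu_0=\int u^\ell d\nu_1\ \ (\ell\in I),\qquad \int u^\alpha d\nu_1>R^2\int u^\alpha d\nu_0.\tag{7}$$
Scale both measures by the same factor so that the larger total mass is $1$. In the dense case both are then probability measures.

*The instance.* Let $A$ be a large constant, and then let $\epsilon$ be a small one. In the dense case take $m=\lfloor\epsilon n\rfloor$ and $\rho=1$. In the sparse case take $m=\lfloor n/2\rfloor$ and $\rho=n^{-\sigma_j}$. Put $L=m\rho$, and let $a$ be the least grid point that is at least $(AM_0/L)^{1/\alpha}$.

Given a hidden bit $b$, assign independent weights $aU_x$ to $m$ block points. Here $U_x$ has the subprobability law $\rho\nu_b$ on $J'$ and is $0$ otherwise. Let $W$ be the total block weight. Add $N$ background points of weight $1/N$. For $\alpha<1$ take $N=1$. For $\alpha>1$ take $N=\lfloor1/a'\rfloor$, where $a'$ is the least grid point that is at least $2/n$. Divide all weights by $1+W$ to obtain $p$.

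Since $L\to\infty$, with probability $1-o(1)$ we have
$$W=O(La)=O\big((AM_0)^{1/\alpha}L^{1-1/\alpha}\big),\qquad (1+W)^\alpha M=N^{1-\alpha}+La^\alpha\Big(\int u^\alpha d\nu_b+o(1)\Big).$$
The bound on $W$ tends to $0$, except in the dense case with $\alpha>1$, where $\epsilon$ makes it an arbitrarily small constant. Thus all nonzero block probabilities round to $a$, and the rounded background is fixed. Also $N^{1-\alpha}=O(M_0)$ and $La^\alpha\ge AM_0$. By (7), the values of $M$ for $b=0$ and $b=1$ lie in ranges separated by a factor greater than $R^2$. An estimator therefore recovers $b$ with probability at least $2/3-o(1)$.

*Indistinguishability.* Let $s=cn^{\delta_k}$ or $s=cn^{\sigma_j}$, according to the case, with $c$ small. Reveal independent Poisson counts whose means are $s$ times the weights. With probability $1-o(1)$ they supply at least $s/2$ samples from $p$. The background counts are independent of $b$ and of the block.

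By (6), $\lambda:=sa=O(cL^{-1/i})$. The law $\pi_b$ of a block count satisfies, for $z\ge1$,
$$\pi_b(z)=\rho\sum_{\ell\ge z}\frac{(-1)^{\ell-z}\lambda^\ell}{z!\,(\ell-z)!}\int u^\ell d\nu_b.$$
By (7), the total variation distance between $\pi_0$ and $\pi_1$ is at most $\rho\sum_{\ell\ge i}(2e\lambda)^\ell/\ell!=O(\rho\lambda^i)$. Over the whole block it is $O(L\lambda^i)=O(c)$.

In the dense case, all PMF answers are known in advance. In the sparse case, they are determined by the counts unless the algorithm queries a block point with count $0$ and nonzero weight. Given the counts, each block point with count $0$ has nonzero weight independently with probability at most $\rho$. So $s$ queries find one with probability at most $s\rho=c$. Hence $s/2$ queries recover a uniformly random $b$ with probability at most $1/2+O(c)+o(1)$, which is too small. □

The estimator of Lemma 10 matches this bound.

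**Theorem 15.** *With any $\tau$-approximate oracle, $O(n^{1-1/\alpha}+n^{\delta_k}+n^{\sigma_j})$ queries suffice to estimate $H_\alpha(p)$ to within $\pm\Delta$.*

*Proof.* Choose polynomials $P$ and $\widetilde P$, both with $\operatorname{err}<\Delta$, such that $\deg P\le k$, $\deg\widetilde P\le j$, and $\widetilde P(0)=0$. For a small constant $\epsilon$, let $\eta=(\epsilon M_0/n)^{1/\alpha}$ and $\theta=(M_0/n^{1-\sigma_j})^{1/\alpha}$. Define
$$F_x=\begin{cases}0&a[x]<\eta,\\ a[x]^\alpha P&\eta\le a[x]\le\theta,\\ a[x]^\alpha\widetilde P&a[x]>\theta.\end{cases}$$
The discarded points contribute $O(\epsilon M)$ to $M$. So for small $\epsilon$, the sum $\sum_xF_x(u_x)$ is within a fixed factor $R'<R$ of $M$.

Apply Lemma 10 with $s=\lceil A(n^{1-1/\alpha}+n^{\delta_k}+n^{\sigma_j})\rceil$. The first term of (4) is $O(n\theta^\alpha M/s)=O(M^2/A)$. There are boundedly many orders $i$, and the term of order $i$ at $x$ is $O(a[x]^\alpha\cdot a[x]^{\alpha-i}/s^i)$.

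If $i\le\alpha$, then $\alpha>1$ and $a[x]=O(M^{1/\alpha})$. These terms total
$$O\big(M^2(M^{-1/\alpha}/s)^i\big)=O\big(M^2(n^{1-1/\alpha}/s)^i\big)=O(M^2/A).$$

If $i>\alpha$, we use $a[x]=\Omega((M_0/L)^{1/\alpha})$. For points assigned $P$, this holds with $L=n$, and only orders $i\le k$ occur. For points assigned $\widetilde P$, it holds with $L=n^{1-\sigma_j}$, and only $i\le j$ occur. By (6) at index $k$ or $j$, each class contributes
$$O\Big(MM_0\big(M_0^{-1/\alpha}L^{1/\alpha-1/i}/s\big)^i\Big)=O(M^2/A).$$
For large $A$, Chebyshev's inequality completes the proof. □

Theorems 14 and 15 form the second main theorem.

## 5 Concluding Remarks

Three questions remain open. First, we do not determine the complexity when $\Delta$ equals a threshold or approaches one as $n$ grows. Second, we assumed $\tau\le1$. Extending (1) to growing $\tau$ would describe the passage to the samples-only bound $\Theta(n/\log n)$. Third, Corollary 13 lets the errors in CDF answers be adversarial. Correctly rounded interval probabilities may reveal more, since an algorithm can move the endpoints of an interval until its mass crosses a rounding boundary.

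## Appendix A

All implied constants here are absolute. Let $f(u)=u\ln u$, and let $T_\ell$ be the Chebyshev polynomials. Parametrize $J$ by
$$u=\cosh\tau+t\sinh\tau=h(1+r^2+2rt),\qquad t\in[-1,1],\quad h=\cosh^2(\tau/2).$$

*Proof (of Lemma 2).* For $t=\cos\phi$ we have $u=h|1+re^{\mathrm i\phi}|^2$. Hence
$$\ln u=\ln h-2\sum_{\ell\ge1}\frac{(-r)^\ell}\ell T_\ell(t).\tag{8}$$
Multiply by $u$ and use $2tT_\ell=T_{\ell-1}+T_{\ell+1}$. For $\ell\ge2$, the coefficient of $T_\ell$ in $f$ is
$$f_\ell=2h(-r)^\ell\Big(\frac1{\ell(\ell-1)}-\frac{r^2}{\ell(\ell+1)}\Big),$$
so $|f_\ell|=\Theta(r^\ell/\ell^2)$. A Chebyshev coefficient is at most twice the uniform norm, and $e^{-1}\le u\le e$ on $J$. Thus for $k\ge1$,
$$\frac{|f_{k+1}|}{2e}\le E_k\le e\sum_{\ell>k}|f_\ell|,$$
which gives the stated order. For $k=0$, the polynomial $0$ has error $\tau$, and any other constant does worse at one endpoint.

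The substitution $v=1/u$ preserves $J$, and shows that $E_1$ is the error of the best linear approximation to $\ln v$ on $J$. This is half the largest gap between $\ln v$ and its chord. Computing that gap gives the formula for $E_1$, and shows that $E_1<\tau$.

Finally, suppose $E_k=E_{k-1}$ for some $k\ge2$. Then a polynomial $P$ of degree less than $k$ attains $E_k$. By the alternation theorem, $f-P$ has at least $k+1$ zeros in $J$. Rolle's theorem then gives a zero of $f^{(k)}$, which has none. □

*Proof (of Lemma 11).* Since $|f|=O(r)$ on $J$, we also have $f_0,f_1=O(r)$. Each Chebyshev coefficient of $P_k$ differs from that of $f$ by at most $2eE_k$. Its $\ell$-th coefficient is therefore $O(r^\ell/(\ell+1)^2)$, uniformly in $k$.

For complex $t$, write $t=(z+1/z)/2$ with $|z|\ge1$. Then $|T_\ell(t)|\le|z|^\ell$ and $|z|+1/|z|=|t-1|+|t+1|$. The point $u=0$ corresponds to $z=-1/r$, so $|P_k(0)|=O\big(\sum_\ell(\ell+1)^{-2}\big)=O(1)$.

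If a complex $u$ lies within $1/20$ of $J$, then $t$ lies within $1/(40r)$ of $[-1,1]$, because $\sinh\tau\ge2r$. So $r|z|\le2r+1/20<0.99$. Thus every $P_k$, and every partial sum of (8), is $O(1)$ on this neighborhood. Cauchy's estimate gives $|P_k^{(i)}|=O(20^i\,i!)$ on $J$, as required.

It remains to construct $P_*$. If $K=1$, write $P_1(u)=c_0+c_1u$, where $c_0,c_1=O(1)$. Substituting $1/u$ for $u$ in $|\ln u-c_0/u-c_1|\le E_1$ shows that $P_*(u)=-c_1u-c_0u^2$ works.

If $K\ge2$, let $P_*$ be $u$ times the partial sum of (8) through degree $d-1$. That partial sum has error at most $4r^d$. By Lemma 2 and $r<1/2$, this is at most $E_K\le\Delta$ for some $d=O(K)$. The polynomial $P_*$ is $O(1)$ on the same complex neighborhood, so Cauchy's estimate applies to it as well. □
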